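# ADAPTIVE PARAMETER ESTIMATION BY ANALYTIC CENTERS: ASYMPTOTIC EFFICIENCY AND THE EXACT RADIUS OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Afkhamie and Luo stated that their analytic center estimator has mean-squared error $O(1/n)$ under persistent excitation and i.i.d. noise. We determine exactly which parameter vectors in the open search region have this property for all bounded exciting inputs and all centered noise of finite variance. They form a ball of explicit radius, which fills the search region if and only if the slack parameter satisfies $\beta\le\sqrt3$.

Inside this ball persistent excitation is unnecessary. For deterministic inputs obeying a subexponential growth condition, the error covariance is asymptotically that of least squares whenever the smallest eigenvalue of the input correlation matrix diverges. For bounded, persistently exciting inputs and noise with eight moments, the two estimates are $O(n^{-2})$ apart in root mean square. Under persistent excitation and stronger input bounds, one undamped Newton iteration per sample also attains the least-squares covariance. This holds throughout the search region if $1/2<\beta<1$, and on an explicit smaller ball if $\beta\ge1$. It can fail for every $\beta<1/2$.

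## 1. INTRODUCTION

An unknown vector $w_*\in\Re^M$ is observed through

$$y_i=x_i^Tw_*+v_i,\qquad i=1,2,\ldots$$

The inputs $x_i$ are deterministic unless stated otherwise. The noise is i.i.d. with mean zero and variance $\sigma_v^2\in[0,\infty)$. We take the forgetting factor equal to one and write

$$F_n(w)=\sum_{i\le n}(y_i-x_i^Tw)^2,\qquad A_n=\sum_{i\le n}x_ix_i^T,\qquad \mu_n=\lambda_{\min}(A_n).$$

The least-squares estimate $\theta_n=A_n^{-1}\sum_{i\le n}x_iy_i$ has covariance $\sigma_v^2A_n^{-1}$, which is the Cramér–Rao bound for Gaussian noise. With $\|z\|_A^2=z^TAz$, we call an estimator $w_n$ *efficient* if

$$E\|w_n-\theta_n\|_{A_n}^2\to0. \tag{1.1}$$

This implies

$$A_n^{1/2}E[(w_n-w_*)(w_n-w_*)^T]A_n^{1/2}\to\sigma_v^2I,\qquad E\|w_n-w_*\|^2=(\sigma_v^2+o(1))\operatorname{tr}A_n^{-1}. \tag{1.2}$$

To improve on the transient behaviour of least squares, Afkhamie and Luo [1] introduced Algorithm IPM1, which has a slack parameter $\beta$ and a search radius $R$. Their main theorem, stated without proof, is that $E\|w_n-w_*\|^2=O(1/n)$ when $\mu_n$ grows at least linearly. They also report that one Newton iteration per sample is enough in practice.

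The closest later work is by Afkhamie, Luo and Wong on the related interior point least squares algorithm. They obtain convergence to the optimum linear filter at rate $O(1/n)$ [2] and exponential transient convergence [3]. The results of [4, 5] concern a different estimator, the analytic center of the membership set for bounded noise. For least squares itself, consistency under the sole requirement $\mu_n\to\infty$ is classical [6]. We know of no corresponding result for IPM1, and of no earlier determination of its admissible parameters.

Section 2 specifies the algorithm. In Section 3 we prove efficiency when $\mu_n\to\infty$, under a growth condition on the inputs, provided $\|w_*\|<\rho_\beta R$, where

$$\rho_\beta^2=\begin{cases}1,&0<\beta\le\sqrt3,\\[2pt] \dfrac{27(\beta^2-2)^2}{(2\beta^2-3)^3},&\beta>\sqrt3.\end{cases} \tag{1.3}$$

Section 4 treats a single Newton iteration. Section 5 shows that the radius (1.3) is exact and that a growth condition is indispensable. Thus the theorem of [1], as printed, needs both restrictions. Our counterexamples concern the slack rule of [1] only.

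## 2. ALGORITHM IPM

Given a threshold $\tau_n$, the search region and its barrier are

$$\Omega_n=\{w: F_n(w)\le\tau_n,\ \|w\|\le R\},\qquad \phi_n(w)=-\log(\tau_n-F_n(w))-\log(R^2-\|w\|^2).$$

**Step 1: Initialization.** Fix $\beta,R>0$. Put $w_0=0$ and $H_0=2I/R^2$, the barrier Hessian for $F_0=0$.

**Step 2: Updating.** On receiving $(x_n,y_n)$, put

$$r_n=\max\{1/n,\ \|\nabla F_n(w_{n-1})\|_{H_{n-1}^{-1}}\},\qquad \tau_n=F_n(w_{n-1})+\beta r_n.$$

**Step 3: Centering.** In IPM1, $w_n$ is the minimizer of $\phi_n$. In the one-iteration version, which we call IPM1-N,

$$w_n=w_{n-1}-[\nabla^2\phi_n(w_{n-1})]^{-1}\nabla\phi_n(w_{n-1}).$$

In both versions, $H_n=\nabla^2\phi_n(w_n)$. □

Replacing $(w,x_i)$ by $(w/R,Rx_i)$ leaves the algorithm unchanged, so **all lemmas and proofs take $R=1$**.

At an interior point $w$ of $\Omega_n$, let $s=\tau_n-F_n(w)$ and $t=1-\|w\|^2$ be the slacks. Put $a=\nabla F_n(w)/s$ and $u=2w/t$. Then

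$$\nabla\phi_n=a+u,\qquad \nabla^2\phi_n=aa^T+uu^T+\frac{2A_n}{s}+\frac{2I}{t}. \tag{2.1}$$

The slacks at $w_n$ are denoted by $s_n,t_n$. We also use

$$h_n=x_n^TA_{n-1}^{-1}x_n,\qquad e_n=y_n-x_n^Tw_{n-1},\qquad S_n=\sum_{i\le n}x_iv_i,$$

$$N_n=\|\theta_n-w_*\|^2_{A_n}=\|S_n\|^2_{A_n^{-1}},\qquad G_n=\|w_n-\theta_n\|_{A_n}^2.$$

By (2.1), $H_n\succeq2I$, $H_n\succeq 2A_n/s_n$, and $\|\nabla F_n(w_n)\|_{H_n^{-1}}\le s_n$. Since $\nabla F_n(w_{n-1})=\nabla F_{n-1}(w_{n-1})-2e_nx_n$, it follows that

$$r_n\le \frac1n+\|\nabla F_{n-1}(w_{n-1})\|_{H_{n-1}^{-1}}+|e_n|\sqrt{2h_ns_{n-1}}. \tag{2.2}$$

The letter $C$ denotes positive nonrandom constants that do not depend on time.

## 3. CONVERGENCE ANALYSIS

This section concerns IPM1. The first condition below is that of [1]. The efficiency result uses only the second, together with $\mu_n\to\infty$.

**Condition 1** Weak Persistent Excitation. *There are $n_0$ and $\sigma>0$ such that $\mu_n\ge\sigma n$ for $n\ge n_0$.*

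**Condition 2** Subexponential Growth. *Some $A_{n_0}$ is nonsingular, and for every $\varepsilon>0$ there is $C_\varepsilon$ such that*

$$A_n\preceq C_\varepsilon e^{\varepsilon(n-k)}A_k\qquad(n\ge k\ge n_0).$$

Once $A_{n_0}$ is nonsingular, Condition 2 holds in each of the following cases.

- The inputs are bounded. Then $A_n\preceq(1+C(n-k))A_k$.
- $h_n\to0$. Here one iterates $A_n\preceq(1+h_n)A_{n-1}$.
- Condition 1 holds and $\|x_n\|^2=O(n)$. Then $A_n\preceq(1+C(n-k)n/k)A_k$, and $n/k\le1+n-k$.

We shall control the gap

$$\Delta_n=\tau_n-m_n,\qquad m_n=\min_{\|z\|\le1}F_n(z).$$

Put $\alpha_n=s_n/t_n$ and $T_n=A_n(A_n+\alpha_nI)^{-1}$. The next three lemmas hold for arbitrary data once the correlation matrix is nonsingular. In the first two we drop the time index.

**Lemma 1** *The center is $w=T\theta$. Moreover $s\le\Delta\le2s$, and*

$$\|z-w\|_A^2\le F(z)-F(w)+s\qquad(\|z\|\le1). \tag{3.1}$$

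*Proof.* The equation $a+u=0$ says that $w$ minimizes $F+\alpha\|\cdot\|^2$. Hence $w=T\theta$, and

$$\|z-w\|^2_{A+\alpha I}=F(z)-F(w)+\alpha(\|z\|^2-\|w\|^2).$$

The last term is at most $\alpha t=s$, which gives (3.1). Minimizing over $z$ gives $0\le F(w)-m\le s$. □

Lemma 1 is standard. It combines the view of the center as a regularized least-squares solution (cf. [2, 3]) with the usual gap estimate for barrier methods [7]. The next lemma identifies the radius (1.3).

**Lemma 2** *Let $\rho<\rho_\beta$. There are $\delta\in(0,1)$ and $C$, depending only on $\beta$ and $\rho$, such that for all $\|z\|\le\rho$,*

$$\beta\|\nabla F(w)\|_{H^{-1}}\le(1-\delta)s+C\|z-\theta\|_A^2.$$

*Proof.* For $b>\sqrt3$, differentiation gives

$$\max_{0\le\xi\le1}\xi^2\bigl[1+2(b^2-2)(1-\xi)\bigr]=\rho_b^{-2},\quad\text{attained at }\ \xi_b=\frac{2b^2-3}{3(b^2-2)}<1. \tag{3.2}$$

By continuity of (1.3), choose $b>\max(\beta,\sqrt3)$ with $\rho<\rho_b$.

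At the center, $H=2uu^T+2(A+\alpha I)/s$. The rank-one inversion formula gives

$$\|\nabla F(w)\|_{H^{-1}}^2=s^2\frac{\chi}{1+2\chi},\qquad \chi=\frac{2w^T(I-T)w}{1-\|w\|^2}.$$

Let $B=I+2(b^2-2)(I-T)$. If $\|w\|_B\le1$, then $\chi\le1/(b^2-2)$, and so $\|\nabla F(w)\|_{H^{-1}}\le s/b$.

Write $w=Tz+T(\theta-z)$ and $N=\|z-\theta\|_A^2$. By (3.2), $\|Tz\|_B\le\rho/\rho_b<1$. Since $T^2\preceq A/(4\alpha)$ and $\alpha\ge s$,

$$\|T(\theta-z)\|_B^2\le(2b^2-3)N/(4s).$$

Thus $\|w\|_B\le1$ whenever $s\ge KN$, for a suitable constant $K$. In that case the assertion holds with $\delta=1-\beta/b$. Otherwise $\|\nabla F(w)\|_{H^{-1}}\le s<KN$. □

**Lemma 3** *Let $\rho<\rho_\beta$. There are $\kappa\in(0,1)$ and $C$, depending only on $\beta$ and $\rho$, such that for all $\|z\|\le\rho$,*

$$\Delta_n\le(\kappa+Ch_n^2)\Delta_{n-1}+C\Bigl[\frac1n+h_n(y_n-x_n^Tz)^2+(1+h_n^2)\|z-\theta_{n-1}\|_{A_{n-1}}^2\Bigr].$$

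*Proof.* Write $x,y,e,h$ for quantities at time $n$. Other unindexed quantities refer to time $n-1$, and $N=\|z-\theta\|_A^2$.

Let $z'$ minimize $F_n$ on the unit ball, and put $f=F(z')-m\ge0$. By (3.1), $\|z'-w\|_A^2\le f+s$. Therefore

$$\begin{aligned}m_n&=m+f+\bigl(e-x^T(z'-w)\bigr)^2\\ &\ge m+f+e^2-2|e|\sqrt h(\sqrt f+\sqrt s)\\ &\ge m+e^2-he^2-2|e|\sqrt{hs}.\end{aligned}$$

Also $\tau_n=\tau-s+e^2+\beta r_n$. Subtracting, and using (2.2) and Lemma 2, we get

$$\begin{aligned}\Delta_n&\le\Delta-\delta s+\beta/n+CN+he^2+(2+\sqrt2\beta)|e|\sqrt{hs}\\ &\le\Delta-\delta s/2+C(1/n+N+he^2).\end{aligned}$$

By (3.1), $\|z-w\|_A^2\le N+s$, so $e^2\le2(y-x^Tz)^2+2h(N+s)$. The bounds $\Delta/2\le s\le\Delta$ finish the proof, with $\kappa=1-\delta/4$. □

Unlike the lemmas of [1], these estimates do not require the least-squares solution to stay in the search ball. They therefore apply to unbounded noise.

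**Theorem 1** *Suppose Condition 2 holds and $\|w_*\|<\rho_\beta R$. Then IPM1 has the following properties.*

*(a) $\sup_{n\ge n_0}E\|w_n-w_*\|_{A_n}^2<\infty$.*

*(b) If $\mu_n\to\infty$, at any rate, then $w_n$ is efficient. In particular,*

$$E\|w_n-w_*\|^2=(\sigma_v^2+o(1))\operatorname{tr}A_n^{-1}.$$

*(c) If the inputs are bounded, Condition 1 holds and $Ev_1^8<\infty$, then*

$$E\|w_n-\theta_n\|^2=O(n^{-4}).$$

*A matching lower bound holds whenever $w_*\ne0$.*

*Proof.* We first show that $\{N_n\}$ is uniformly integrable. We have $N_n=\|\sum_ic_{ni}v_i\|^2$, where $c_{ni}=A_n^{-1/2}x_i$ and $\sum_i\|c_{ni}\|^2=M$. Split each $v_i$ into a bounded centered part and a centered part of variance at most $\varepsilon$. The first resulting sum has a fourth moment bounded uniformly in $n$. The second has second moment at most $M\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows.

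Fix $\rho\in(\|w_*\|,\rho_\beta)$ and define the event

$$\mathcal B_n=\{N_n>(\rho-\|w_*\|)^2\mu_n\}.$$

Outside $\mathcal B_n$ we have $\|\theta_n\|\le\rho$. Apply Lemma 3 with $z=w_*$ on $\mathcal B_{n-1}$, and with $z=\theta_{n-1}$ elsewhere. Condition 2 makes $h_n$ bounded, and $(y_n-x_n^T\theta_{n-1})^2\le2v_n^2+2h_nN_{n-1}$. Hence

$$\Delta_n\le(\kappa+Ch_n)\Delta_{n-1}+CU_n,\qquad U_n=\frac1n+h_n(v_n^2+N_{n-1})+N_{n-1}1_{\mathcal B_{n-1}}.$$

Choose $J\ge1$ with $\kappa+Ch\le\kappa(1+h)^J$ for all $h\ge0$. The determinant identity familiar from [8] gives

$$\prod_{j=k+1}^n(1+h_j)=\frac{\det A_n}{\det A_k}\le C_\varepsilon^Me^{M\varepsilon(n-k)}.$$

Taking $\varepsilon$ small, we obtain $\kappa_1<1$ such that

$$\Delta_n\le C\kappa_1^{n-n_0}\Delta_{n_0}+C\sum_{k=n_0+1}^n\kappa_1^{n-k}U_k. \tag{3.3}$$

Convexity and $H_{n_0-1}\succeq2I$ give

$$\Delta_{n_0}\le\beta+(2+\beta)\|\nabla F_{n_0}(w_{n_0-1})\|\le C(1+\|S_{n_0}\|),$$

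so $\Delta_{n_0}\in L^2$. The $U_k$ are uniformly integrable, and the weights in (3.3) have bounded sum. Thus $\{\Delta_n\}$ is uniformly integrable.

By (3.1) with $z=w_*$,

$$\|w_n-w_*\|_{A_n}^2+G_n\le N_n+\Delta_n.$$

This proves (a) and shows that $\{G_n\}$ is uniformly integrable.

Outside $\mathcal B_n$, Lemma 1 gives $\|w_n\|\le\rho$, so $\alpha_n\le\Delta_n/(1-\rho^2)$. Since $\theta_n-w_n=\alpha_nA_n^{-1}w_n$,

$$G_n\le C\Delta_n^2/\mu_n,\qquad \|w_n-\theta_n\|\le C\Delta_n/\mu_n\qquad\text{outside }\mathcal B_n. \tag{3.4}$$

If $\mu_n\to\infty$, then $\Pr(\mathcal B_n)\to0$, and (3.4) gives $G_n\to0$ in probability. Uniform integrability proves (b).

Under the assumptions of (c), $h_n=O(1/n)$, and the Marcinkiewicz–Zygmund inequality gives $\sup_nEN_n^4<\infty$. Since $N_n1_{\mathcal B_n}\le CN_n^2/n$, we have $\|U_n\|_{L^2}=O(1/n)$. By (3.3), $\|\Delta_n\|_{L^2}=O(1/n)$. On $\mathcal B_n$,

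$$\|w_n-\theta_n\|^2\le8+2N_n/\mu_n\le C(N_n/n)^4.$$

Together with (3.4), this proves the upper bound.

For the lower bound, $\alpha_n\ge\Delta_n/2\ge\beta/(2n)$. Hence

$$\|w_n-\theta_n\|\ge\frac{\alpha_n\|\theta_n\|}{\|A_n\|+\alpha_n}\ge\frac{\|\theta_n\|}{Cn^2},$$

and $E\|\theta_n\|^2\ge\|w_*\|^2$. □

The comparison (1.1) also holds under feedback. Suppose $v_n$ is independent of $(x_1,\ldots,x_n,v_1,\ldots,v_{n-1})$, and $\sigma nI\preceq A_n\preceq CnI$ almost surely for $n\ge n_0$, with nonrandom $\sigma,C,n_0$. Then $N_n\le\|S_n\|^2/(\sigma n)$. The same truncation, with Burkholder's inequality for the bounded part, shows that $\{N_n\}$ is uniformly integrable. The rest of the proof of (a) and (1.1) is unchanged.

## 4. CONVERGENCE ANALYSIS WITH ONE NEWTON ITERATION

The iterates of IPM1-N need not be near the centers, so a global argument is required. We use a stronger input condition, which holds for all bounded inputs satisfying Condition 1.

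**Condition 3** Regular Excitation. *Condition 1 holds, $\|A_n\|=O(n)$, and $\|x_n\|^2=O(\sqrt n)$.*

Take an interior point $w$ of $\Omega_n$, with Newton direction $d$, and drop the index $n$. In the notation of (2.1), put

$$p=a^Td,\qquad q=u^Td,\qquad P=\|d\|_A^2/s,\qquad Q=\|d\|^2/t.$$

The slacks at $w^+=w+d$ are $s^+=s(1-p-P)$ and $t^+=t(1-q-Q)$. Multiplying the Newton equation by $d^T$ gives

$$p+p^2+q+q^2+2P+2Q=0. \tag{4.1}$$

Let $\theta$ be any minimizer of $F$, and let $T=A(A+(s/t)I)^{-1}$. Rearranging the Newton equation gives

$$d=(1+p)T(\theta-w)-(1+q)(I-T)w. \tag{4.2}$$

Finally, let $\gamma_a,\gamma_u\le1$ be the norms of $a,u$ with respect to $[\nabla^2\phi(w)]^{-1}$.

**Lemma 4** *At every interior point:*

*(i) $s^+/s$ and $t^+/t$ lie in $[3/4,3]$;*

*(ii) $\|w^+\|\le\max(\|w\|,\|\theta\|)$;*

*(iii) $s^+/s\ge1+(\gamma_a^2-\gamma_u^2+p^2)/2$.*

*Proof.* By (4.1), $p+p^2+2P\le1/4$. Hence $p\ge-2$ and $p+P\le1/8+(p-p^2)/2\le1/4$. The same holds for $q,Q$, which proves (i).

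By (4.2), $w^+=(1+p)T\theta-[pT+q(I-T)]w$, so

$$\|w^+\|\le|1+p|\,\|\theta\|+\max(|p|,|q|)\|w\|. \tag{4.3}$$

If $q+Q<0$, then $\|w^+\|<\|w\|$. If $q+Q\ge0$, then $q+2Q\ge|q|$, and (4.1) yields

$$|q|+q^2+2P\le-p(1+p),\qquad\text{hence}\quad -1\le p\le0,\quad|q|\le|p|. \tag{4.4}$$

The right side of (4.3) is then a convex combination of $\|\theta\|$ and $\|w\|$. This proves (ii).

Finally, $q-p=\gamma_a^2-\gamma_u^2$, and (4.1) gives $-p-P\ge(q-p+p^2)/2$. □

In particular, the undamped iteration is always feasible, so IPM1-N is well defined for all data and all $\beta$.

For the rest of this section assume Condition 3, $\beta>1/2$, and $\|w_*\|<\rho'_\beta$, where

$$\rho'_\beta=\begin{cases}1,&1/2<\beta<1,\\[2pt] \dfrac1{2\sqrt{1+\beta^2}},&\beta\ge1.\end{cases}$$

Fix $\|w_*\|<\rho<\omega<\rho'_\beta$. If $\beta<1$, put $c=1$. If $\beta\ge1$, put $b=1/(4\omega^2)>1+\beta^2$ and $c=1/(1+4b)$. Define

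$$V_k=G_k+cs_k,\qquad X_k=1+G_k/s_k,\qquad D_k=\|\theta_k-\theta_{k-1}\|_{A_k}^2,$$

$$\Pi_k=h_kV_{k-1}+\sqrt{D_kV_{k-1}}+D_k+1/k.$$

The least-squares recursion gives

$$D_k=\frac{h_k}{1+h_k}(y_k-x_k^T\theta_{k-1})^2,\qquad ED_k=\sigma_v^2h_k=O(k^{-1/2}). \tag{4.5}$$

Lemmas 5 and 6 concern steps $k$ with $\|\theta_k\|\le\rho$. We take $k>n_0$ so large that $h_k\le1$ and, if $\beta\ge1$, $(1+h_k)\beta^2\le b-1$. Such a step is *inner* if $\|w_{k-1}\|\le\omega$, and *outer* otherwise. It is *quiet* if $\Pi_k\le\eta V_{k-1}$. The number $\eta\in(0,1]$ will be chosen in Lemma 6, and the constants in these two proofs do not depend on it.

Unindexed $w,s,t,H,G,V,X$ refer to time $k-1$. The values just before the Newton iteration are

$$\tilde s=\beta r_k,\qquad\tilde G=\|w-\theta_k\|_{A_k}^2,\qquad\tilde X=1+\tilde G/\tilde s.$$

Lemma 4 and its notation are applied with slacks $\tilde s,t$. The iteration does not change $\tau_k$, so

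$$G_k+s_k=\tilde G+\tilde s,\qquad X_k=\tilde X\tilde s/s_k.$$

Also,

$$\tilde G\le\bigl(\sqrt{(1+h_k)G}+\sqrt{D_k}\bigr)^2\le G+3\Pi_k. \tag{4.6}$$

**Lemma 5** *A quiet step satisfies*

$$\tilde X\le(1+3\eta)X/\beta+7/t. \tag{4.7}$$

*There is $c'\in(0,1)$ such that every inner step satisfies*

$$V_k\le V-c's+C\Pi_k. \tag{4.8}$$

*Proof.* Put $z=\theta_k-w$ and $g=\nabla F_k(w)$. Then $\|z\|\le2$ and $g^Tz=-2\tilde G$, so $2\tilde G\le r_k\|z\|_H$. By (2.1),

$$\|z\|_H^2\le\frac{4G\tilde G}{s^2}+\frac{2\tilde G}{s}+\frac{24}{t^2}\le4\Bigl(\frac{\max(G,\tilde G)}s+\frac3t\Bigr)^2.$$

In a quiet step, (4.6) gives $\max(G,\tilde G)\le(1+3\eta)sX$. Since $\beta>1/2$ and $t\le1$, (4.7) follows.

For (4.8), first let $\beta<1$. By (4.5), $\sqrt{h_k}|e_k|\le\sqrt{2D_k}+h_k\sqrt G$. Thus (2.2) gives $\tilde s\le\beta s+C\Pi_k$. Since $V_k=\tilde G+\tilde s$, we may take $c'=1-\beta$.

Now let $\beta\ge1$. If $r_k=1/k$, then $V_k\le\tilde G+\beta/k$. Otherwise $\tilde s=\beta\|g\|_{H^{-1}}$. Put $\zeta=\min(1,\tilde s/s)$ and write $\nabla^2\phi_k(w)=aa^T+B$, where $a=g/\tilde s$. By (2.1), $B\preceq(1+h_k)H/\zeta$. Hence $a^TB^{-1}a\ge\zeta/(b-1)$, and rank-one inversion gives $\gamma_a^2\ge\zeta/b$. Moreover,

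$$\gamma_u^2\le u^T(uu^T+2I/t)^{-1}u=\frac{2\|w\|^2}{1+\|w\|^2}\le\frac1{2b}.$$

By Lemma 4(iii), $s_k-\tilde s\ge\tilde s(\zeta-\tfrac12)/(2b)$. Using $1-c=4bc$, we obtain

$$V_k=\tilde G+c\tilde s-(1-c)(s_k-\tilde s)\le\tilde G+2c\tilde s(1-\zeta)\le\tilde G+cs/2.$$

In both cases (4.6) gives (4.8) with $c'=c/2$. □

**Lemma 6** *There are $\eta,J>0$, $\varepsilon\in(0,1/8]$ and $\kappa<1$ with the following property. Put*

$$\Psi_k=\max(1,X_kt_k)\,t_k^{-J},\qquad W_k=V_kX_k^\varepsilon.$$

*Then $\Psi_k\le\kappa\Psi_{k-1}$ in every quiet outer step, and $W_k\le\kappa W_{k-1}$ in every quiet inner step.*

*Proof.* Fix $\kappa_0$ with $\max(1/2,1/(2\beta))<\kappa_0<1$.

*Outer steps.* The solutions $(p,q,P,Q)$ of (4.1) with $P,Q\ge0$ form a compact set. On this set consider the continuous function

$$\psi=\max\Bigl\{-q-Q,\ 1-\frac\rho\omega|1+p|-\max(|p|,|q|)\Bigr\}.$$

By (4.4) and (4.1), $\psi>0$ except at $(-1,0,0,0)$, where it vanishes. The formula for $t^+$ and (4.3) give $t_k\ge(1+\omega^2\psi)t\ge t$.

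By compactness, for each $\nu>0$ there is $c_\nu>0$ such that

$$t_k\ge(1+c_\nu)t\qquad\text{or}\qquad\max(|1+p|,|q|,P,Q)\le\nu. \tag{4.9}$$

Suppose the second alternative holds, and put $\tilde\alpha=\tilde s/t$. Since $\|d\|\le\sqrt\nu$, (4.2) gives

$$(1-\nu)\frac{\omega\tilde\alpha}{\|A_k\|+\tilde\alpha}\le\sqrt\nu+2\nu.$$

For small $\nu$ this means $\tilde\alpha\le C\sqrt\nu\,k$. On the other hand, $\tilde G\ge\sigma k(\omega-\rho)^2$. Thus

$$\tilde Xt\ge\tilde G/\tilde\alpha\ge1/(C\sqrt\nu),$$

with $C$ independent of $\nu$. By (4.7), $(1-7C\sqrt\nu)\tilde Xt\le(1+3\eta)Xt/\beta$. Also $s_k\ge(2-2\nu)\tilde s$ and $t_k\le(1+\nu)t$, so

$$X_kt_k\le\frac{(1+\nu)(1+3\eta)}{\beta(2-2\nu)(1-7C\sqrt\nu)}\,Xt.$$

Fix $\nu$ small. For all small $\eta$ we then have $Xt\ge2$ and $X_kt_k\le\kappa_0Xt$. Hence $\Psi_k\le\kappa_0\Psi_{k-1}$ for every $J>0$.

Under the first alternative of (4.9), Lemma 4(i) and (4.7) give $X_kt_k\le4\tilde Xt\le60\max(1,Xt)$. It suffices to choose $J$ with $60(1+c_\nu)^{-J}\le\kappa_0$.

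*Inner steps.* Here $t\ge1-\omega^2$. For $z=\theta_k-w$ we have $|a^Tz|=2(\tilde X-1)$ and

$$z^T\nabla^2\phi_k(w)z\le4(\tilde X-1)^2+2(\tilde X-1)+C.$$

Therefore $\gamma_a\to1$ uniformly as $\tilde X\to\infty$. Since $\tilde G\le4\|A_k\|\le C\mu_k$,

$$\gamma_u^2\le\|u\|^2\tilde s/(2\mu_k)\le C/(\tilde X-1).$$

Moreover $|p+\gamma_a^2|\le\gamma_u$. The lower bound in Lemma 4(iii) thus tends uniformly to 2.

Fix $\kappa'\in(1/2,\beta\kappa_0)$. Using this limit for large $\tilde X$, and Lemma 4(i) otherwise, we get $X_k\le\kappa'\tilde X+C$. For small $\eta$, Lemma 5 and $V\le sX$ now give

$$X_k\le\kappa_0X+C_0,\qquad V_k\le(1+C\eta-c'/X)V,$$

with $C_0\ge1$. Put $L=2C_0/(1-\kappa_0)$. Then

$$\frac{W_k}{W_{k-1}}\le\begin{cases}(1+C\eta)\bigl((1+\kappa_0)/2\bigr)^\varepsilon,&X\ge L,\\ (1+C\eta-c'/L)(1+C_0)^\varepsilon,&X<L.\end{cases}$$

Both bounds are below one if we first choose $\varepsilon$ small and then $\eta$ small. □

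**Theorem 2** *Suppose Condition 3 holds, $\beta>1/2$, and $\|w_*\|<\rho'_\beta R$. Then IPM1-N is efficient, and hence satisfies (1.2).*

*Proof.* Fix the constants of Lemma 6. For large $k$ we have $h_k\le\eta/2$. By the definition of $\Pi_k$, a step that is not quiet then satisfies

$$V_{k-1}+\Pi_k\le C(D_k+1/k). \tag{4.10}$$

Let $n_1=\lceil n/K\rceil$, and let $\mathcal E$ be the event that $\|\theta_k-w_*\|\le\delta$ for all $n_1\le k\le n$. The constants $K>2$ and $0<\delta\le\rho-\|w_*\|$ are chosen below, and $n$ is large.

The complement of $\mathcal E$ is contained in $\mathcal M=\{\max_{k\le n}\|S_k\|\ge\delta\sigma n_1\}$. Doob's inequality and $\|S_n\|^2\le CnN_n$ give

$$n\Pr(\mathcal M)\le CE[N_n;\mathcal M].$$

Thus $\Pr(\mathcal M)\to0$, and uniform integrability makes the right side tend to zero. Since $G_n\le2N_n+8\|A_n\|$, we conclude that $E[G_n;\mathcal E^c]\to0$.

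We now work on $\mathcal E$. Step 2, $H_{k-1}\succeq2I$ and Lemma 4(i) give $3\beta/(4k)\le s_k\le Ck$. Hence

$$V_k\le Ck,\qquad X_k\le Ck^2\qquad(n_1\le k\le n). \tag{4.11}$$

An outer step $k>n_1$ has $V_{k-1}\ge\sigma(k-1)(\omega-\rho)^2$, whereas $D_k\le C\delta^2k$. Fix $\delta$ so small that (4.10) forces all these steps to be quiet.

By Lemma 4(i), $t_{n_1}\ge(3/4)^{n_1}$. Thus $\Psi_{n_1}\le e^{Cn_1}$, with $C$ independent of $K$. Since $\Psi_k\ge1$, Lemma 6 limits a run of outer steps starting at $n_1+1$ to length $Cn_1$. Choose $K$ so that the run ends before $n/2$. By Lemma 4(ii), all steps in $(n/2,n]$ are then inner.

If all of them are quiet, Lemma 6 and (4.11) give $G_n\le W_n\le Cn^2\kappa^{n/2}$. Otherwise let $j$ be the last one that is not quiet. By (4.8) and (4.10), $V_j\le C(D_j+1/j)$. By (4.11), $X_j^\varepsilon\le Cn^{1/4}$. In either case,

$$G_n1_{\mathcal E}\le Cn^2\kappa^{n/2}+Cn^{1/4}\sum_{n/2<j\le n}\kappa^{n-j}(D_j+1/j).$$

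By (4.5), the expectation of the right side is $O(n^{-1/4})$. □

## 5. EXAMPLES

Three examples establish the limits of these results. We continue to take $R=1$.

**Example 1: The radius $\rho_\beta$ is exact.** *Let $\beta>\sqrt3$ and $\rho_\beta\le\|w_*\|<1$. In every dimension there are bounded inputs satisfying Condition 1 for which IPM1 is inconsistent with zero noise. For $M=1$ and $x_i\equiv1$, the bound $O(1/n)$ fails for every centered noise distribution of finite variance.*

*Proof.* First let $M=1$, $w_*>0$ and $x_1\ne0$. Put $\bar w=\xi_\beta\rho_\beta<\rho_\beta$, with $\xi_\beta$ from (3.2). If $\theta_k>0$, then Lemma 1 and (2.1) give $0<w_k<\theta_k$ and $H_k=\mathcal H(w_k,\theta_k)$, where

$$\mathcal H(w,\theta)=\frac{2w}{(1-w^2)(\theta-w)}+\frac2{1-w^2}+\frac{8w^2}{(1-w^2)^2}.$$

This function increases in $w$ and decreases in $\theta$. By (3.2), $1-\bar w^2=2(\beta^2-2)(1-\xi_\beta)\bar w^2$. Hence

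$$\bar H:=\mathcal H(\bar w,\rho_\beta)=\frac{4\beta^2\bar w^2}{(1-\bar w^2)^2}.$$

We claim that $w_k\le\bar w$ and $H_k\le\bar H$ as long as $\theta_1,\ldots,\theta_k\ge\rho_\beta$. This is true for $k=0$. For the induction step put $g=-F_k'(\bar w)>0$. Since $w_{k-1}\le\bar w<\theta_k$,

$$\tau_k-F_k(\bar w)\ge\beta r_k\ge\frac{\beta g}{\sqrt{\bar H}}=\frac{g(1-\bar w^2)}{2\bar w}.$$

Thus $\phi_k'(\bar w)\ge0$, so $w_k\le\bar w$. Monotonicity of $\mathcal H$ gives $H_k\le\bar H$.

With zero noise, $\theta_k=w_*$, and the estimate never passes $\bar w$. For general $M$, let the inputs cycle through an orthonormal basis starting with $w_*/\|w_*\|$. The centers stay on the first axis and the Hessians are diagonal, so the scalar argument applies.

Now let $M=1$, $x_i\equiv1$ and $\sigma_v>0$. Let $\mathcal T$ be the first time that $S_k<0$. The claim gives

$$E(w_n-w_*)^2\ge(\rho_\beta-\bar w)^2\Pr(\mathcal T>n).$$

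By optional stopping, $E[S_n;\mathcal T>n]=-E[S_{\mathcal T};\mathcal T\le n]\ge Ev_1^->0$. Cauchy–Schwarz then gives

$$(Ev_1^-)^2\le\Pr(\mathcal T>n)\,\sigma_v^2\,E\min(\mathcal T,n).$$

If $\Pr(\mathcal T>n)$ were $O(1/n)$, the right side would be $O(n^{-1}\log n)$, a contradiction. □

For the value $\beta=2$ used in [1], the critical radius is $\sqrt{108/125}\,R$. The parameter vectors simulated there lie well inside both this ball and the ball of Theorem 2.

**Example 2: Input growth must be restricted.** *Let $M=2$ and $\beta>0$. Under Condition 1 alone, IPM1 can be inconsistent with zero noise. Moreover, for every sequence $L_n\to\infty$, the bound $O(1/n)$ can fail under Condition 1 with $\|x_n\|^2=O(nL_n)$ and finite noise variance. In both cases $\|w_*\|$ can be arbitrarily small.*

Thus, under Condition 1, the allowance $\|x_n\|^2=O(n)$ of Section 3 is the best possible.

*Proof.* Use the input $(0,1)^T$ at odd times and $(1,0)^T$ at even times. At sparse even times $n_j$, enlarge the latter input as described below.

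For the first assertion take zero noise and $w_*=(\vartheta,\vartheta)^T$, with $\vartheta>0$. The first coordinate of $w_{n-1}$ is strictly below $\vartheta$. At $n=n_j$ we can therefore make $x_n$ so large that $\Delta_n\ge F_n(w_{n-1})\ge n$. Then $\alpha_n\ge n/2$, and the second coordinate of $w_n$ is at most $\vartheta/2$.

For the second assertion take $w_*=(0,\vartheta)^T$ and $x_{n_j}=(2^j\sqrt{n_j},0)^T$. Choose $n_j$ growing so fast that:

- $L_{n_j}\ge4^j$ and $A_{n_j-1}\preceq n_jI$;
- the numbers $n_j/2^j\ge2$ are strictly increasing;
- at least $n_j/4$ ordinary even times precede $n_j$.

Let the noise be symmetric, with $\Pr(|v_1|=n_j/2^j)=2^j/n_j^2$ for $j\ge1$ and all remaining mass at zero. Its variance is $\sum_j2^{-j}$.

Fix $j\ge2$ and $n=n_j$, and let $S$ be the first coordinate of $S_{n-1}$. For independent symmetric variables $Z_i$, Lévy's inequality states that $\Pr(\max_i|Z_i|\ge\lambda)\le2\Pr(|\sum_iZ_i|\ge\lambda)$. It gives $\Pr(|S|\ge n/2^j)\ge2^j/(Cn)$. Independently, with probability at least $1/4$, $v_n=0$ and the noise at odd times before $n$ has nonpositive sum.

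On these events, suppose $\alpha_{n-1}\le n$. The first coordinate $z$ of $w_{n-1}$ then satisfies $|z|\ge2^{-j-1}$ and $Sz\le2nz^2$. Replacing that coordinate by zero shows that

$$\Delta_n\ge(4^j-4)nz^2\ge n/8.$$

Hence in all cases $\alpha_k\ge n/16$ for $k=n-1$ or $k=n$. The second coordinate of that $w_k$ is at most $8\vartheta/9$. Therefore

$$n\bigl(E\|w_{n-1}-w_*\|^2+E\|w_n-w_*\|^2\bigr)\ge2^j/C\to\infty.\qquad\square$$

**Example 3: One iteration can fail for every $\beta<1/2$.** *Let $0<\beta<1/2$, $M=1$ and $0<w_*<1$. There are a constant input and bounded symmetric noise for which IPM1-N is inconsistent.*

*Proof.* Take $x_i\equiv L$ and $v_i=\pm Lw_*$ with equal probabilities. Then $\theta_k=w_*(1+Z_k/k)$, where $Z_k$ is a simple random walk. The event that $\theta_1=0$ and $\theta_k\ge w_*/2$ for all $k\ge2$ has positive probability, because $Z_k+k/2$ has positive drift. On this event $w_1=0$ and $H_1^{-1/2}\le1/L$.

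Put $\ell_k=\beta r_k/|F_k'(w_{k-1})|$ for $k\ge2$. As long as $|w_{k-1}|\le w_*/4$, Step 2 and (2.1) give

$$\ell_k\le\beta H_{k-1}^{-1/2}+\frac1{k^2L^2w_*},\qquad |w_k-w_{k-1}|\le\ell_k(1+\ell_k).$$

The barrier satisfies $|\phi_k'''|\le2(\phi_k'')^{3/2}$ [7], so $(\phi_k'')^{-1/2}$ is 1-Lipschitz. Its value at $w_{k-1}$ is at most $\ell_k$. Hence $H_k^{-1/2}\le\ell_k(2+\ell_k)$.

Choose $\bar\ell>0$ with $\beta(2+\bar\ell)<1$. Up to and including the first time that $\ell_k>\bar\ell$ or $|w_k|>w_*/4$, these inequalities give $\sum\ell_k\le C/L$ for $L\ge1$, with $C$ independent of $L$. For large $L$ no such time can exist. Thus $|w_k|\le w_*/4$ for all $k$ with positive probability. □

## 6. CONCLUSIONS

For $\|w_*\|<R$, the $O(1/n)$ bound of [1] holds for all bounded, persistently exciting inputs and all centered i.i.d. noise of finite variance if and only if $\|w_*\|<\rho_\beta R$. In that range, and under Condition 2, the analytic center attains the asymptotic least-squares covariance with no more excitation than least squares itself needs.

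Under Condition 3, one Newton iteration per sample attains the same covariance throughout the open search ball when $1/2<\beta<1$, and the constant $1/2$ cannot be lowered. For this version we have not settled the case $\beta=1/2$, and we do not claim that the radius $\rho'_\beta$ is optimal for $\beta\ge1$.

## 7. REFERENCES

[1] K. H. Afkhamie and Z.-Q. Luo, "Adaptive parameter estimation using interior point optimization techniques: convergence analysis," in *Proceedings of ICASSP*, 1999.

[2] K. H. Afkhamie, Z.-Q. Luo, and K. M. Wong, "Adaptive linear filtering using interior point optimization techniques," *IEEE Transactions on Signal Processing*, vol. 48, pp. 1637–1648, 2000.

[3] K. H. Afkhamie, Z.-Q. Luo, and K. M. Wong, "Interior point least squares estimation: transient convergence analysis and application to MMSE decision-feedback equalization," *IEEE Transactions on Signal Processing*, vol. 49, no. 7, 2001.

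[4] E.-W. Bai, M. Fu, R. Tempo, and Y. Ye, "Convergence results of the analytic center estimator," *IEEE Transactions on Automatic Control*, vol. 45, pp. 569–572, 2000.

[5] K. Knight, "On the asymptotic distribution of the analytic center estimator," *IMS Collections*, vol. 7, pp. 123–133, 2010.

[6] T. L. Lai, H. Robbins, and C. Z. Wei, "Strong consistency of least squares estimates in multiple regression II," *Journal of Multivariate Analysis*, vol. 9, pp. 343–361, 1979.

[7] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. Philadelphia: SIAM, 1994.

[8] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, pp. 154–166, 1982.
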